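\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\title{Convergent guaranteed approximations of arbitrarily quantified problems for almost every smooth function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergent approximations of quantified problems}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that computes inner and outer approximations of the set defined by any first-order formula over a box, equations included, involving a smooth vector-valued function $f$. The function is known only through a polynomial that approximates it, with finitely many derivatives, within $\eps$. The approximations are always guaranteed. They also converge for almost every function: after adding to $f$ almost any polynomial of a fixed degree, the volume between them is $O(\eps)$. In particular, each sentence is decided exactly for almost every function, by a procedure that is never wrong on any. The number of derivatives used is exponential in the number of quantifiers. We show that, in general, no method avoids this growth, improves the rate, or converges for every function. The result is theoretical: the running time is polynomial for a fixed formula, with constants too large for practice.
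\end{abstract}

\section{Introduction}

We study sets of states that are specified by alternating quantifiers. A typical one, for a system with flow $\varphi(t;x_0,u,w)$, initial state $x_0$, control $u$ and disturbance $w$, is
\begin{equation}
\label{eq:robust}
\{z \mid \exists u\in\mathbb U,\ \exists x_0\in\mathbb X_0,\ \forall w\in\mathbb W,\ \exists t\in[0,T],\ z=\varphi(t;x_0,u,w)\}.
\end{equation}
Goubault and Putot~\cite{GP} showed that many questions in control have this shape, with any number of alternations. They gave a fast interval method that places such a set between two boxes.

This raises the question whether guaranteed approximations can be made to \emph{converge} to the set. For polynomials, quantifier elimination gives the exact answer. But a flow is usually known only up to a small error, and an approximate solution of a system of equations does not prove that an exact one exists. With alternating quantifiers, exact solutions must moreover be certified against every move of the adversary, including those that make the system singular.

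We show that guaranteed and convergent approximations can nevertheless be computed, for every first-order formula and almost every sufficiently smooth function.

\subsection{Problem statement}
\label{sec:problem}

Let $I=[-1,1]$ and $p,m\geq1$. We write $|\cdot|$ for the largest absolute value of the entries of a vector, or of the coefficients of a polynomial map. Let $\cC^r$ be the space of restrictions to $I^p$ of $C^r$ maps from $\R^p$ to $\R^m$, and let $\|g\|_r$ be the maximum of $|\partial^\alpha g|$ on $I^p$ over all derivatives of order at most $r$. Let $\cP_k$ be the space of polynomial maps from $\R^p$ to $\R^m$ of degree less than $k$ in each variable.

A \emph{formula} with $q$ free variables $z=(z_1,\dots,z_q)$ and $s$ quantifiers is
\begin{equation}
\label{eq:formula}
\Phi(z;f)\ \equiv\ Q_1x_1\in I,\ \dots,\ Q_sx_s\in I,\ \psi(z,x;f),\qquad Q_i\in\{\forall,\exists\}.
\end{equation}
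Here $\psi$ is any Boolean combination of polynomial equations and inequalities, with rational coefficients, in the variables and in terms $f_i(v_1,\dots,v_p)$ whose arguments are variables. We want to approximate
\[
R_\Phi(f)=\{z\in I^q\mid \Phi(z;f)\}.
\]
When $q=0$, $\Phi$ is a \emph{sentence}, and we give the one-point set $I^0$ volume $1$.

The function is accessed through models. A \emph{model of order $r$} is a pair $(P,\eps)$, where $P$ is a polynomial map of any degree with rational coefficients and $\eps\in(0,1]$ is rational. It is a model \emph{of} $f$ if $\|f-P\|_r\leq\eps$. From $(P,\eps)$ we want to compute two sets such that
\begin{equation}
\label{eq:sound}
\In(P,\eps)\subseteq R_\Phi(f)\subseteq\Out(P,\eps)\quad\text{whenever }\|f-P\|_r\leq\eps .
\end{equation}
We call such sets \emph{guaranteed}, and we call $\Out\setminus\In$ the \emph{gap}.

\begin{remark}
A model is a Taylor model~\cite{MB} whose remainder bound also covers derivatives. Models of any precision can be computed from convergent interval extensions of the derivatives of $f$ up to order $r$. Indeed, rational polynomials are dense in $\cC^r$, and a strict bound $\|f-P\|_r<\eps$ can be verified by subdivision.
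\end{remark}

\begin{remark}
Other boxes reduce to $I^p$ by rescaling, and several functions can be grouped into one. As in~\cite{GP}, quantifiers range over real parameters, not over signals.
\end{remark}

\paragraph{Running example}
One might hope to compute $R_\Phi(P)$ by quantifier elimination and then remove a thin layer along its boundary. This is not guaranteed, even without alternation.

\begin{example}[A hidden seam]
\label{ex:seam}
Let $p=m=q=2$ and $\Phi\equiv\exists x_1,\exists x_2,\ z=f(x_1,x_2)$. Take
\[
P(x_1,x_2)=\bigl(x_1^3-x_1,\ (3x_1^2+x_2)/4\bigr),\qquad z^*=(0,3/4).
\]
The point $z^*$ is interior to $R_\Phi(P)$: nearby points with $z_1\leq0$ are reached with $x_1$ close to $1$, and those with $z_1\geq0$ with $x_1$ close to $-1$. Now $(P,\eps)$ is a model, of every order, of $f=P-(\eps x_1,0)$. The first component of $f$ vanishes only for $x_1=0$, where the second is at most $1/4$. Hence $z^*\notin R_\Phi(f)$, however small $\eps$ is.
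\end{example}

Our task is to locate all such seams, for an arbitrary formula, and to show that they are thin.

\subsection{Quantified problems covered}

\paragraph{Robust reachability}
The general problem of~\cite{GP} is the case $s=p$, $q=m$ and $\psi\equiv(z=f(x_1,\dots,x_p))$, once $f$ is scaled to take values in $I^m$. We call such a $\Phi$ a \emph{reachability formula}. Equation~(\ref{eq:robust}) is an instance.

\paragraph{Backward reachability and motion planning}
Free variables may be arguments of $f$, so $R_\Phi(f)$ can be a set of initial states or of design parameters, as in~\cite{GHP}. A trajectory through several waypoints is expressed by quantifying over the intermediate states and using $f$ once for each leg.

\paragraph{Comparison of trajectories}
The same function may occur several times, and equations may be negated. For instance, the formula
\[
\forall u,\ \exists u',\ \forall w,\ \exists w',\quad u'\neq u\ \wedge\ f(z,u,w)=f(z,u',w')
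\]
describes the initial states from which the final state never reveals the control.

\subsection{Related work}

\paragraph{Set-based methods}
Inner approximations of the range of a vector-valued function can be obtained from interval existence tests~\cite{GJ}. The method of~\cite{GP} handles any prefix. It is exact for scalar affine functions, and uses mean-value enclosures and a componentwise relaxation in general. It is combined with pavings in~\cite{GHP}. These methods are far cheaper than ours, but we know of no convergence theorem for them that covers systems of equations under arbitrary alternations.

\paragraph{Quantifier elimination}
The polynomial case is decidable~\cite{Tarski}, in polynomial time when the number of variables is fixed~\cite{Collins,BPR}. We use this as a subroutine, and our main induction follows the pattern of sections and bands of cylindrical decomposition. For specific transcendental functions little is known: for the exponential, decidability has been proved assuming Schanuel's conjecture~\cite{MW}.

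\paragraph{Numerical decision procedures}
Quantified inequalities can be decided when the instance is stable under perturbation~\cite{Ratschan}. An equation written as two inequalities loses this stability. The $\delta$-decision procedures of~\cite{GAC} accept equations, but a positive answer only certifies that they hold up to $\delta$. Franek, Ratschan and Zgliczynski~\cite{FRZ} certify exact equations by topological degree. Their procedure terminates on all robust instances of a fragment that restricts both the quantifiers and the number of unknowns per system. Such restrictions cannot simply be dropped: robust solvability under continuous perturbations is undecidable for general underdetermined systems~\cite{FK}. We place no restriction on the formula. In exchange, we use derivatives, and we obtain termination on almost all instances instead of all robust ones.

\paragraph{Generic functions}
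Expansions of the real field by generic restricted smooth functions were shown to be o-minimal by Grigoriev~\cite{Grigoriev} and Le Gal~\cite{LeGal}. The closest result we know is due to Miller~\cite{Miller}, who proved decidability for computable functions that belong to a quasianalytic class and satisfy a genericity condition. Here finite smoothness is enough, the algorithm checks the genericity that it uses, and the convergence has a rate.

Several of our tools come from elsewhere. Interpolation is used to handle colliding points in multijet conditions in~\cite{GY,AL}. Our dimension count resembles the predimension used for generic functions in model theory~\cite{Zilber}. Our notion of ``almost every'' is prevalence~\cite{HSY}, and measuring difficulty by the distance to a discriminant is classical in numerical analysis~\cite{Demmel}.

\subsection{Contributions}

For a formula with $q$ free variables and $s$ quantifiers, put
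\begin{equation}
\label{eq:N}
N=2^s\,(q+2^{s+1}),\qquad r=pN .
\end{equation}

In Section~\ref{sec:disc} we construct a \emph{discriminant} of the formula (Theorem~\ref{thm:disc}). It is a closed semialgebraic condition on an interpolant of $f$ of bounded degree, and the truth value cannot change as $f$ varies in $\cC^r$ unless this condition is met. It depends only on the formula.

In Section~\ref{sec:approx} we deduce guaranteed approximations from any model of order $r$, in polynomial time for a fixed formula (Theorem~\ref{thm:sound}). Our main result is Theorem~\ref{thm:conv}: for every $f\in\cC^r$ and almost every $\pi\in\cP_N$, the gap obtained from models of $f+\pi$ has volume $O(\eps)$. As a consequence, one algorithm, given access to models, decides the whole first-order theory of the reals with a generic restricted $C^\infty$ function (Corollary~\ref{cor:decide}).

In Section~\ref{sec:limits} we show that the exceptional set, the linear rate and the exponential growth of $r$ are unavoidable in general. We do not claim convergence for any particular function given in advance. For such a function the approximations are still guaranteed, and the gap can be read from the output.

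\section{A discriminant for quantified formulas over smooth functions}
\label{sec:disc}

We first introduce, in Section~\ref{sec:basic}, conditions on a function that can be manipulated like semialgebraic sets. We then treat quantifiers in Section~\ref{sec:elim}. Throughout, $N$ is fixed and $r=pN$. Semialgebraic sets are given by formulas with rational coefficients, and $\dim\emptyset=-\infty$.

\subsection{Conditions on finitely many interpolation nodes}
\label{sec:basic}

Let $\y=(y_1,\dots,y_n)\in I^n$ be a tuple of \emph{nodes}, not necessarily distinct, and let $\mu\geq1$ with $n\mu\leq N$. Write $\y^\mu$ for the list in which each entry of $\y$ is repeated $\mu$ times. For $g\in\cC^r$, let $K^\mu_\y g$ be the tensor product Hermite interpolant of $g$ that uses this list in each of the $p$ coordinates. It is the unique element of $\cP_{n\mu}$ such that
\[
\partial^\alpha(g-K^\mu_\y g)(b_1,\dots,b_p)=0
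\]
whenever each $b_l$ occurs more than $\alpha_l$ times in $\y^\mu$.

\begin{lemma}
\label{lem:interp}
As long as all lists have length at most $N$, the following hold.
\begin{enumerate}
\item[(a)] $K^\mu_\y$ is a linear projection onto $\cP_{n\mu}$. For polynomials $g$ of a given degree, $K^\mu_\y g$ is a polynomial, with integer coefficients, in $\y$ and the coefficients of $g$.
\item[(b)] If $\y$ is a subtuple of $\y'$ and $\mu\leq\mu'$, then $K^\mu_\y K^{\mu'}_{\y'}=K^\mu_\y$.
\item[(c)] The map $\y\mapsto K^\mu_\y g$ is $C^1$. There is an integer $c$, computable from $p$ and $N$, such that this map and its Lipschitz constant on $I^n$ are bounded by $c\|g\|_r$.
\item[(d)] Its derivative at a point $\y$ is unchanged if $g$ is replaced by the polynomial $K^{\mu+1}_\y g$.
\end{enumerate}
\end{lemma}

These are standard properties of divided differences, see Appendix~\ref{app:interp}.

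\begin{definition}
A \emph{basic set} of arity $n$ and multiplicity $\mu$, with $n\mu\leq N$, is a set
\[
Z=\{(\y,g)\in I^n\times\cC^r\mid(\y,K^\mu_\y g)\in S\},
\]
where $S\subseteq I^n\times\cP_{n\mu}$ is semialgebraic. The triple $(n,\mu,S)$ is a \emph{description} of $Z$.
\end{definition}

Computing a basic set means computing a description. A quantifier-free formula in $y_1,\dots,y_n$ defines a basic set of multiplicity $1$, since $g$ and $K^1_\y g$ agree at all points whose coordinates are nodes.

A \emph{family} is a finite-dimensional vector space $V$ with $\cP_N\subseteq V\subseteq\cC^r$. We write $Z_V=Z\cap(I^n\times V)$, and call $Z$ \emph{closed} if every $Z_V$ is closed. By Lemma~\ref{lem:interp}(a), $Z_{\cP_N}$ is semialgebraic. The \emph{generic dimension} of $Z$ is
\[
\delta(Z)=\dim Z_{\cP_N}-\dim\cP_N .
\]
Intuitively, it counts nodes minus independent equations, and it is negative for an overdetermined condition. We write $Z\times I$ or $Z\times\{0\}$ for the result of appending a free or a fixed node, and we put $\pr_i(\y,g)=(y_1,\dots,y_i,g)$. If $Z$ is closed then so is $\pr_iZ_V$, because $I$ is compact.

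\begin{lemma}
\label{lem:basic}
Let $Z$ be a basic set with description $(n,\mu,S)$.
\begin{enumerate}
\item[(a)] For every family $V=\cP_{n\mu}\oplus V'$, there is a $C^1$ diffeomorphism from $\R^n\times V$ onto $\R^n\times\cP_{n\mu}\times V'$, with first two components $(\y,K^\mu_\y g)$, that maps $Z_V$ onto $S\times V'$. Moreover $\delta(Z)=\dim S-\dim\cP_{n\mu}$.
\item[(b)] The basic set $\overline Z$ described by $\overline S$ satisfies $(\overline Z)_V=\overline{Z_V}$ and $\delta(\overline Z)=\delta(Z)$.
\item[(c)] Within the bound $n\mu\leq N$, basic sets are effectively closed under raising the multiplicity, appending or permuting nodes, and Boolean operations. We have $\delta(Z\times I)=\delta(Z)+1$ and $\delta(Z\times\{0\})=\delta(Z)$.
\item[(d)] Suppose that $Z$ is closed with $\delta(Z)\leq d$, and let $T$ be basic of arity $n$. Then $\partial_ZT=\overline{Z\cap T}\cap\overline{Z\setminus T}$ is a closed basic set with $\delta(\partial_ZT)<d$, and membership in $T$ is locally constant on $Z_V\setminus\partial_ZT$.
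\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. The next example shows the role of closures.

\begin{example}
Consider the sentence $\exists u,\ \forall w,\ f(u,w)\leq0$. One way for it to change its truth value is that the best control faces two worst disturbances $w\neq w'$, at both of which $f=\partial_wf=0$. These are four equations on three nodes, so $\delta=-1$. This condition is not closed, so its absence cannot be checked by a compactness argument. Dropping $w\neq w'$ does not help, since it adds a component with $\delta=0$ on the diagonal. The closure in the sense of Lemma~\ref{lem:basic} adds only the configurations with $w=w'$ and $f=\partial_wf=\partial_w^2f=\partial_w^3f=0$. It still has $\delta=-1$.
\end{example}

\subsection{Eliminating the quantifiers}
\label{sec:elim}

A quantified formula does not in general define a basic set, since its truth depends on the whole function. We show that a \emph{change} of truth value is always witnessed by boundedly many nodes. The first step says that, away from a smaller set, one basic set lies over another as finitely many sheets.

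\begin{lemma}
\label{lem:sheets}
Let $Z$ and $A$ be closed basic sets of arities $n\leq n'$ and multiplicity $\mu$, with $n'(\mu+1)\leq N$. Suppose that $\pr_nA\subseteq Z$ and $\delta(Z),\delta(A)\leq d$. One can compute a basic set $A^*\subseteq A$ and a closed basic set $E$, both of arity $n'$ and multiplicity $\mu+1$, such that $\delta(E)<d$ and, for every family $V$:
\begin{enumerate}
\item[(a)] $\pr_n$ is locally injective on $A^*_V$;
\item[(b)] every point of $Z_V\setminus\pr_nE$ has arbitrarily small connected neighbourhoods $W$ in $Z_V$ above which $A_V$ is the union of the images of finitely many continuous sections $W\to A^*_V$ of $\pr_n$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sheets}. Its main point is that the rank of the projection is again a basic condition, by Lemma~\ref{lem:interp}(d).

Equations hold only on sets of lower dimension, so the induction must follow the truth value on such sets too. We therefore state it relative to an arbitrary closed basic set.

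\begin{proposition}
\label{prop:main}
Let $\Psi(\y;f)$ be a formula with $n$ free variables and $s$ quantifiers. Let $Z$ be a closed basic set of arity $n$ and multiplicity $\mu$, with $\delta(Z)\leq d$. Put $n_s=n+2^{s+1}-2$ and $\mu_s=\mu+2^s-1$, and suppose that $n_s\mu_s\leq N$. One can compute a closed basic set $E$ of arity $n_s$ and multiplicity $\mu_s$, with $\delta(E)<d$, such that for every family $V$ the truth value of $\Psi$ is locally constant on $Z_V\setminus\pr_nE$.
\end{proposition}

Each quantifier uses the induction hypothesis twice: once to find the sheets where the truth value may change, and once to follow it along these sheets. The proof is in Appendix~\ref{app:main}.

\begin{theorem}
\label{thm:disc}
Let $\Phi$ be a formula, and let $N$ and $r$ be given by~(\ref{eq:N}). One can compute from $\Phi$ a closed basic set $\Delta$, of arity $q+2^{s+1}-2$ and multiplicity $2^s$, with $\delta(\Delta)\leq q-1$ and the following property. If $z\in I^q$ and $f_0,f_1\in\cC^r$ satisfy
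\[
\bigl(z,(1-t)f_0+tf_1\bigr)\notin\pr_q\Delta\quad\text{for all }t\in[0,1],
\]
then $\Phi(z;f_0)$ and $\Phi(z;f_1)$ have the same truth value.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:main} to $Z=I^q\times\cC^r$, with $\mu=1$ and $d=q$, and let $\Delta=E$. In the family spanned by $\cP_N$, $f_0$ and $f_1$, the given segment is a connected subset of $Z_V\setminus\pr_q\Delta$. \qed
\end{proof}

\begin{example}[A hidden seam, continued]
\label{ex:seam2}
For the formula of Example~\ref{ex:seam}, a smaller discriminant can be written by hand. It consists of the $(z,x,g)$ such that $z=g(x)$ and either $x$ is on the boundary of $I^2$ or $\det Dg(x)=0$. There are four nodes and three equations, so $\delta=1$. Away from its projection, solutions persist by the inverse function theorem, and their absence persists by compactness.
\end{example}

\section{Inner and outer approximations}
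\label{sec:approx}

We now fix $\Phi$, the integers $N$ and $r$ of~(\ref{eq:N}), and a description $(n,\mu,S)$ of the set $\Delta$ of Theorem~\ref{thm:disc}. We abbreviate $K^\mu_\y$ to $K_\y$.

\subsection{Guaranteed approximations for every function}

For $g\in\cC^r$ and $\eps\geq0$, the \emph{undecided set} consists of the points above which an interpolant of $g$ comes close to the discriminant:
\begin{multline*}
U(g,\eps)=\bigl\{z\in I^q\mid\exists w\in I^{n-q},\ \exists\eta\in\cP_{n\mu},\\
|\eta|\leq c\eps\ \wedge\ \bigl((z,w),K_{(z,w)}g+\eta\bigr)\in S\bigr\}.
\end{multline*}
It is compact. Given a model $(P,\eps)$, the algorithm returns
\begin{equation}
\label{eq:algo}
\In(P,\eps)=R_\Phi(P)\setminus U(P,\eps),\qquad\Out(P,\eps)=R_\Phi(P)\cup U(P,\eps).
\end{equation}
The gap is exactly $U(P,\eps)$.

\begin{theorem}
\label{thm:sound}
For every model $(P,\eps)$ of order $r$, the sets~(\ref{eq:algo}) are guaranteed in the sense of~(\ref{eq:sound}). They are semialgebraic, and quantifier-free descriptions can be computed from $\Phi$, $P$ and $\eps$. For fixed $\Phi$, this takes time polynomial in the degree of $P$ and the bit sizes of $\eps$ and of the coefficients of $P$.
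\end{theorem}

\begin{proof}
Let $\|f-P\|_r\leq\eps$ and $z\notin U(P,\eps)$. Every $g$ on the segment from $P$ to $f$ satisfies $|K_\y g-K_\y P|\leq c\eps$ for all $\y$, by Lemma~\ref{lem:interp}(c). Hence $(z,g)\notin\pr_q\Delta$. By Theorem~\ref{thm:disc}, $z\in R_\Phi(f)$ if and only if $z\in R_\Phi(P)$, which gives~(\ref{eq:sound}).

By Lemma~\ref{lem:interp}(a), both $U(P,\eps)$ and $R_\Phi(P)$ are defined by first-order formulas of the real field. Their numbers of variables and atoms depend only on $\Phi$, and their polynomials can be written down in polynomial time. Quantifier elimination with a fixed number of variables takes polynomial time~\cite{Collins,BPR}. \qed
\end{proof}

\begin{example}[A hidden seam, continued]
With the discriminant of Example~\ref{ex:seam2}, the undecided set contains the image under $P$ of the edges $x_1=\pm1$. This is the seam $\{0\}\times[1/2,1]$, so $z^*$ is left out of the inner approximation.
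\end{example}

\subsection{Convergence for almost every function}

Let $\mathcal B=\{\pi\in\cP_N\mid|\pi|\leq1\}$, with Lebesgue measure.

\begin{theorem}
\label{thm:conv}
Let $f\in\cC^r$ with $\|f\|_r\leq M$. There is a measurable function $\gamma:\mathcal B\to[0,\infty]$ such that, for every $\pi\in\mathcal B$ and every model $(P,\eps)$ of order $r$ of $f+\pi$,
\[
\vol\bigl(\Out(P,\eps)\setminus\In(P,\eps)\bigr)\leq\gamma(\pi)\,\eps .
\]
It satisfies $\vol\{\pi\in\mathcal B\mid\gamma(\pi)>\lambda\}\leq C/\lambda$ for all $\lambda>0$, where $C$ depends only on $\Phi$ and $M$. In particular, $\gamma(\pi)$ is finite for almost every $\pi$.
\end{theorem}

Since $\delta(\Delta)\leq q-1$, the degenerate pairs $(z,\pi)$ lie in finitely many Lipschitz images of a cube of dimension one less than that of $I^q\times\mathcal B$. A maximal inequality turns this into a bound for almost every $\pi$, valid for all $\eps$ at once. The proof is in Appendix~\ref{app:conv}. Covering $\cP_N$ by translates of $\mathcal B$ gives the rate $O(\eps)$ for almost every $\pi\in\cP_N$.

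\begin{remark}
For a flow, the perturbation can be read as a perturbation of the dynamics. Let $\varphi$ be the flow of a $C^\infty$ system $\dot x=F(t,x,u,w)$ on a box of values of $(t,x_0,u,w)$, and write $\varphi=x_0+tf$ with $f$ smooth. A formula about $\varphi$ is a formula about $f$. For small $\pi$, the map $(t,x_0,u,w)\mapsto(t,x_0+t(f+\pi),u,w)$ is still an embedding. Hence $x_0+t(f+\pi)$ is the flow of a time-dependent vector field close to $F$. Special structure of $F$, such as autonomy, need not be preserved.
\end{remark}

\subsection{Deciding sentences}

For a sentence, we request models of $f$ with $\eps\to0$ until $U(P,\eps)$ is empty, and then return the truth value of $\Phi(P)$.

\begin{corollary}
\label{cor:decide}
\begin{enumerate}
\item[(a)] This procedure never returns a wrong answer. It terminates on an open subset of $\cC^r$ that contains $f+\pi$ for every $f\in\cC^r$ and almost every $\pi\in\cP_N$.
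\item[(b)] For $f\in\cC^\infty$, consider the ordered field of reals expanded by the components of $f$, extended by $0$ outside $I^p$. There is one algorithm that takes a first-order sentence of this structure, has access to models of $f$ of every order and precision, and is never wrong. For all $f$ outside a meagre subset of $\cC^\infty$, it terminates on every sentence.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:decide}.

\section{Limits of guaranteed approximations}
\label{sec:limits}

The following bounds apply to every method that satisfies~(\ref{eq:sound}), whatever its running time.

\begin{proposition}
\label{prop:limits}
\begin{enumerate}
\item[(a)] There are a reachability formula and a linear function $f$ such that $R_\Phi(f)=I$, while the inner approximation obtained from the model $(f,\eps)$ is empty for every $\eps$ and every order.
\item[(b)] Let $\Phi$ be a reachability formula, $\|f\|_0\leq1/2$ and $\|f-P\|_r\leq\eps/2$. The gap obtained from $(P,\eps)$ contains a set of volume at least $\frac23\eps\vol R_\Phi(f)$.
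\item[(c)] Let $p=m=1$. For every $k\geq1$ there is a sentence with $9k+4$ quantifiers that is left undecided by every model of order $2^k-2$ of every function $f$ with $\|f\|_0<1$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:limits}. By~(a), ``almost every'' cannot be replaced by ``every''. By~(b), the linear rate is optimal for reachable sets of positive volume. By~(c) and Corollary~\ref{cor:decide}, for $p=m=1$, the number of derivatives needed to decide all sentences with $s$ quantifiers for almost every function is $2^{\Theta(s)}$.

\section{Conclusion}

For almost every smooth function, neither exact equations nor alternating quantifiers prevent guaranteed approximations from converging. Quantifier elimination can be applied to a polynomial model, provided that the points close to a discriminant of the formula are left undecided.

The general construction of this discriminant is much too expensive to run, and we have not implemented it. It is needed only once for each formula, however, and Example~\ref{ex:seam2} shows that a much smaller one can exist. Finding small discriminants for the prefixes common in control, such as~(\ref{eq:robust}), is a natural next step. It also remains open whether convergence holds for almost every system within a structured class, such as autonomous polynomial vector fields of a given degree.

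\appendix

\section{Results used in the proofs}
\label{app:facts}

Besides effective quantifier elimination, we use the following classical facts. For the first three, see~\cite[Sections 2.8 and 2.9]{BCR}.

\begin{enumerate}
\item[(F1)] A non-empty semialgebraic set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$.
\item[(F2)] If there is a semialgebraic map $X\to Y$ with finite fibres, then $\dim X\leq\dim Y$. A discrete semialgebraic set is finite.
\item[(F3)] Let $X$ be semialgebraic with $\dim X\leq e$. Let $X^\circ$ be the set of points of $X$ near which $X$ is a $C^1$ submanifold, without boundary, of dimension $e$. Then $X^\circ$ is open in $X$ and $\dim(X\setminus X^\circ)<e$. This follows from (F1) and a finite partition of $X$ into semialgebraic manifolds. Both $X^\circ$ and its tangent bundle are first-order definable from $X$, hence computable.
\item[(F4)] A compact semialgebraic set of dimension at most $e$ is the union of the images of finitely many Lipschitz maps defined on $[0,1]^e$. This is the $C^1$ case of the Yomdin--Gromov parametrization~\cite{Burguet,PW}.
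\item[(F5)] Let $\nu$ be a finite Borel measure on $\R^D$, and put
\[
\nu^*(a)=\sup_{\rho>0}\ (2\rho)^{-D}\,\nu\{b\mid|b-a|\leq\rho\}.
\]
Then $\nu^*$ is measurable and $\vol\{\nu^*>\lambda\}\leq C_D\,\nu(\R^D)/\lambda$, where $C_D$ depends only on $D$. This is the Hardy--Littlewood inequality~\cite[Chapter 7]{Rudin}.
\end{enumerate}

\section{Proof of Lemma~\ref{lem:interp}}
\label{app:interp}

Write $\y^\mu=(a_1,\dots,a_k)$ with $k=n\mu$. For a polynomial $g$, the interpolant is the remainder of $g$ under division by the monic polynomials $\prod_j(X_l-a_j)$, $l=1,\dots,p$. Together with uniqueness, this gives~(a). Statement~(b) holds because the interpolation conditions for $\y^\mu$ are among those for $(\y')^{\mu'}$.

Newton's formula, applied in each coordinate, gives
\begin{equation}
\label{eq:newton}
K^\mu_\y g=\sum_{1\leq i_1,\dots,i_p\leq k}g[a_1,\dots,a_{i_1};\,\dots;\,a_1,\dots,a_{i_p}]\ \prod_{l=1}^p\prod_{j<i_l}(X_l-a_j),
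\end{equation}
where the bracket is a mixed divided difference. By the Hermite--Genocchi formula~\cite{deBoor}, the bracket is an integral of $\partial_1^{i_1-1}\cdots\partial_p^{i_p-1}g$ over a product of standard simplices, each of volume at most $1$. The arguments in this integral are convex combinations of the nodes, and the derivative has order at most $p(k-1)\leq r-1$.

Hence the bracket is $C^1$ in the nodes. This is true on all of $\R^n$ once a $C^r$ extension of $g$ is chosen. On $I^n$, the bracket is bounded by $\|g\|_r$ and its derivative in each $a_j$ by $p\|g\|_r$. With~(\ref{eq:newton}), this gives~(c).

Differentiating a divided difference with respect to an entry of its list repeats that entry once more. So the derivative of~(\ref{eq:newton}) involves $g$ only through mixed divided differences on sublists of $\y^{\mu+1}$, up to order. These are the same for $g$ and for $K^{\mu+1}_\y g$, which gives~(d). \qed

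\section{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}

(a) Extend a basis of $V'$ to $C^r$ maps on $\R^p$. For $\pi\in\cP_{n\mu}$ and $v\in V'$, put
\[
\Theta(\y,\pi+v)=(\y,\ \pi+K^\mu_\y v,\ v).
\]
The middle component is $K^\mu_\y(\pi+v)$, so $\Theta(Z_V)=S\times V'$. The map is $C^1$ by Lemma~\ref{lem:interp}(c), and so is its inverse $(\y,\sigma,v)\mapsto(\y,\sigma-K^\mu_\y v+v)$. For $V=\cP_N$ both maps are polynomial, so $\dim Z_{\cP_N}=\dim S+\dim V'$. This is the formula for $\delta$.

(b) This follows from (a) and (F1).

(c) By Lemma~\ref{lem:interp}(b), for $j\geq0$ and $\mu'\geq\mu$, the set $Z\times I^j$ has the description $(n+j,\mu',S')$, where
\[
S'=\{(\y,\y',\pi)\in I^n\times I^j\times\cP_{(n+j)\mu'}\mid(\y,K^\mu_\y\pi)\in S\}.
\]
The interpolant does not depend on the order of the nodes. Semialgebraic conditions on the nodes alone are basic. Boolean operations are performed on descriptions with a common multiplicity. The values of $\delta$ are read on the semialgebraic set $Z_{\cP_N}$.

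(d) A point of $\partial_ZT$ lies outside one of the two sets $Z\cap T$ and $Z\setminus T$, and in its closure. So $\delta(\partial_ZT)<d$ by (F1), applied in $I^n\times\cP_N$. By~(b), any other point of $Z_V$ has a neighbourhood that misses one of these two sets. \qed

\section{Proof of Lemma~\ref{lem:sheets}}
\label{app:sheets}

\paragraph{Regular parts}
Let $S_Z$ and $S_A$ describe $Z$ and $A$. Apply (F3) to $S_Z$ with $e=d+\dim\cP_{n\mu}$, and to $S_A$ with $e=d+\dim\cP_{n'\mu}$. The sets $S_Z^\circ$ and $S_A^\circ$ describe basic sets $Z^\circ$ and $A^\circ$. The sets $Z\setminus Z^\circ$ and $A\setminus A^\circ$ are closed and have $\delta<d$. By Lemma~\ref{lem:basic}(a), $Z^\circ_V$ and $A^\circ_V$ are open in $Z_V$ and $A_V$, and are $C^1$ manifolds, possibly empty, of the same dimension $d+\dim V$.

\paragraph{Ranks}
For $n\leq i\leq n'$ and $(\y,g)\in A^\circ_V$, let $\kappa_i(\y,g)$ be the dimension of the kernel of $d\pr_i$ on the tangent space of $A^\circ_V$. The manifold $A^\circ_V$ is the preimage of $S^\circ_A$ under the submersion $(\y,g)\mapsto(\y,K^\mu_\y g)$. A vector of the kernel has no component along $V$, so
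\[
\kappa_i(\y,g)=\dim\Bigl\{\xi\in\R^{n'}\Bigm|\xi_1=\dots=\xi_i=0,\ \bigl(\xi,\ \partial_\y(K^\mu_\y g)\,\xi\bigr)\in T_{(\y,K^\mu_\y g)}S^\circ_A\Bigr\}.
\]
This expression does not involve $V$. By Lemma~\ref{lem:interp}(b) and~(d), it depends on $g$ only through $K^{\mu+1}_\y g$. For $g\in\cP_{n'(\mu+1)}$ it is first-order definable. Hence the finitely many level sets of the $\kappa_i$ are computable basic sets of multiplicity $\mu+1$. Note that $\kappa_n\geq\dots\geq\kappa_{n'}=0$.

Let $F$ be the union of $A\setminus A^\circ$ and of the sets $\partial_AT$, where $T$ runs over these level sets. By Lemma~\ref{lem:basic}(d), $F$ is closed, $\delta(F)<d$, and every $\kappa_i$ is locally constant on $A_V\setminus F$. Define
\begin{align*}
A^*&=\{a\in A\setminus F\mid\kappa_n(a)=0,\ \pr_na\in Z^\circ\},\\
E&=F\cup\bigl((Z\setminus Z^\circ)\times\{0\}^{n'-n}\bigr).
\end{align*}
Then $E$ is closed with $\delta(E)<d$, and $A^*_V$ is open in $A_V$.

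\paragraph{Proof of (a)}
On $A^*_V$, the map $\pr_n$ is a $C^1$ map into $Z^\circ_V$ with injective differential. The two manifolds have the same dimension, so it is a local diffeomorphism.

\paragraph{Proof of (b)}
Let $\zeta\in Z_V\setminus\pr_nE$. Then $\zeta\in Z^\circ_V$, and the fibre $A_\zeta$ of $A_V$ above $\zeta$ is compact and disjoint from $F$.

We claim that $A_\zeta\subseteq A^*$. Otherwise $Y=\{a\in A_\zeta\mid\kappa_n(a)>0\}$ is non-empty. It is compact, because $\kappa_n$ is locally constant on $A_\zeta$. Let $a$ be the point of $Y$ whose coordinates $(y_{n+1},\dots,y_{n'})$ are lexicographically least. Let $i>n$ be the least index with $\kappa_i(a)<\kappa_n(a)$.

By the constant rank theorem, a small neighbourhood of $a$ in $A_\zeta$ is a connected $C^1$ manifold $L\subseteq Y$, without boundary, whose tangent spaces are the kernels of $d\pr_n$. We take it small enough that $\kappa_{i-1}=\kappa_n$ on $L$. Then the differentials of $y_{n+1},\dots,y_{i-1}$ vanish on $L$, so these coordinates are constant on $L$. Since $\kappa_i(a)<\kappa_{i-1}(a)$, the differential of $y_i$ on $L$ is non-zero at $a$. So $L$ contains a point that is lexicographically smaller than $a$. This contradiction proves the claim.

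By (a), the compact set $A_\zeta$ is therefore finite, say $\{a_1,\dots,a_h\}$. Each $a_j$ has a neighbourhood $O_j\subseteq A^*_V$, open in $A_V$, which $\pr_n$ maps homeomorphically onto a neighbourhood of $\zeta$ in $Z_V$. The set $\pr_n(A_V\setminus\bigcup_jO_j)$ is closed and does not contain $\zeta$. As $Z_V$ is a manifold near $\zeta$, there are arbitrarily small connected neighbourhoods $W$ of $\zeta$ that avoid this set and lie in every $\pr_nO_j$. The local inverses of $\pr_n$ are the required sections. \qed

\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}

We use induction on $s$, for all $n$, $\mu$, $d$ and $Z$ at once. A formula need not mention all of its free variables. If $s=0$, then $\Psi$ defines a basic set $T$, and we take $E=\partial_ZT$ by Lemma~\ref{lem:basic}(d).

Let $s\geq1$ and $\Psi\equiv Qx\in I,\ \Psi'(\y,x;f)$. Put $n'=n+2^s-1$ and $\mu'=\mu+2^{s-1}-1$.

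\paragraph{The sheets}
Apply the induction hypothesis to $\Psi'$ and $Z\times I$, with the bound $d+1$. We get a closed basic set $A_0$ of arity $n'$ and multiplicity $\mu'$, with $\delta(A_0)\leq d$. Let
\[
A=\bigl(A_0\cap(Z\times I^{n'-n})\bigr)\cup\bigl(Z\times\{-1,1\}\times\{0\}^{n'-n-1}\bigr).
\]
Then $A$ is closed, $\delta(A)\leq d$, $\pr_nA\subseteq Z$, and
\begin{equation}
\label{eq:bands}
\Psi'\text{ is locally constant on }(Z\times I)_V\setminus\pr_{n+1}A .
\end{equation}

\paragraph{Three exceptional sets}
First, apply the induction hypothesis to $\Psi'$ and $A$, with the bound $d$. We get a closed basic set $E_1$, of arity $n_s-1$ and multiplicity $\mu_s-1$, such that $\delta(E_1)<d$ and
\begin{equation}
\label{eq:graphs}
\Psi'\text{ is locally constant on }A_V\setminus\pr_{n'}E_1 .
\end{equation}

Second, apply Lemma~\ref{lem:sheets} to $Z$ and $A$. We get $A^*$ and a closed basic set $E_2$ with $\delta(E_2)<d$, of arity $n'$ and multiplicity $\mu'+1\leq\mu_s$.

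Third, we exclude collisions of sheets. Consider the basic set
\[
B^*=\{(\y,x,w,x',w',g)\mid(\y,x,w,g)\in A^*,\ (\y,x',w',g)\in A^*\},
\]
where $w,w'\in I^{n'-n-1}$. Its arity is $2n'-n=n_s$. By Lemma~\ref{lem:sheets}(a), the fibres of $A^*_{\cP_N}$ over $Z_{\cP_N}$ are discrete, hence finite. So are those of $B^*_{\cP_N}$, and (F2) gives $\delta(B^*)\leq d$. Let $B=\overline{B^*}$ and $E_3=\partial_B\{x=x'\}$. By Lemma~\ref{lem:basic}(b) and~(d), $\delta(E_3)<d$ and
\begin{equation}
\label{eq:collide}
\text{the truth value of }x=x'\text{ is locally constant on }B_V\setminus E_3 .
\end{equation}

Bring $E_1$, $E_2$ and $E_3$ to arity $n_s$ by appending nodes equal to $0$, and to multiplicity $\mu_s$. This changes neither $\delta$ nor the image under $\pr_n$. Their union $E$ is closed and has $\delta(E)<d$. All these steps are effective and independent of $V$.

\paragraph{Local constancy}
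Let $V$ be a family and $\zeta\in Z_V\setminus\pr_nE$. Since $\pr_nE_V$ is closed, Lemma~\ref{lem:sheets}(b) gives a connected neighbourhood $W\subseteq Z_V\setminus\pr_nE$ of $\zeta$, and continuous sections $a_1,\dots,a_h:W\to A^*_V$ whose images cover $A_V$ above $W$. Let $\chi_j:W\to I$ be the $x$-coordinate of $a_j$.

Each pair $(a_i,a_j)$ defines a continuous map from $W$ to $B_V\setminus E_3$. By~(\ref{eq:collide}), $\chi_i$ and $\chi_j$ are equal everywhere or nowhere on $W$. As $W$ is connected, the distinct functions among them can be renumbered so that
\[
-1=\chi_1<\chi_2<\dots<\chi_l=1\quad\text{on }W .
\]
They partition $W\times I$ into $l$ graphs and $l-1$ open bands.

Each section $a_j$ is a continuous map from $W$ to $A_V\setminus\pr_{n'}E_1$. By~(\ref{eq:graphs}), $\Psi'$ is constant on each graph. Each band is connected and disjoint from $\pr_{n+1}A$. By~(\ref{eq:bands}), $\Psi'$ is constant on each band. Every graph and every band meets the fibre above every point of $W$. So the set of truth values taken by $\Psi'$ on the fibre is the same for all points of $W$, and $\Psi$ is constant on $W$ whichever quantifier $Q$ is. \qed

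\section{Proof of Theorem~\ref{thm:conv}}
\label{app:conv}

Let $D=\dim\cP_N$ and $e=D+q-1$. The set
\[
X=\{(\y,\sigma)\in\Delta_{\cP_N}\mid|\sigma|\leq cM+1+2c\}
\]
is compact and semialgebraic, and has dimension at most $e$ because $\delta(\Delta)\leq q-1$. By (F4), it is the union of the images of Lipschitz maps $(\y_j,\sigma_j):[0,1]^e\to X$, for $j=1,\dots,J$. Let $z_j(t)$ consist of the first $q$ entries of $\y_j(t)$, and let
\[
\pi_j(t)=\sigma_j(t)-K_{\y_j(t)}f\ \in\cP_N .
\]
By Lemma~\ref{lem:interp}(c), all $z_j$ and $\pi_j$ are $L$-Lipschitz, where $J$ and $L$ depend only on $\Phi$ and $M$. Let $\nu$ be the sum of the images of Lebesgue measure on $[0,1]^e$ under the maps $\pi_j$. It is a measure on $\cP_N$ of total mass $J$.

Let $\pi\in\mathcal B$, let $(P,\eps)$ be a model of $f+\pi$, and let $z$ be in the gap $U(P,\eps)$. By Lemma~\ref{lem:interp}(c), $z\in U(f+\pi,2\eps)$. So there are $\y=(z,w)$ and $\eta\in\cP_{n\mu}$ with $|\eta|\leq2c\eps$ and $(\y,K_\y(f+\pi)+\eta)\in S$. Put
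\[
\sigma=K_\y f+\pi+\eta\ \in\cP_N .
\]
Since $K_\y$ is a projection, $K_\y\sigma=K_\y(f+\pi)+\eta$. Hence $(\y,\sigma)\in X$, and there are $j$ and $t$ such that
\begin{equation}
\label{eq:active}
z=z_j(t),\qquad|\pi_j(t)-\pi|=|\eta|\leq2c\eps .
\end{equation}

Divide $[0,1]^e$ into cubes of side $h=1/\lceil1/\eps\rceil$, so that $\eps/2\leq h\leq\eps$. Call a pair $(j,\Gamma)$ \emph{active} if the cube $\Gamma$ contains a point $t$ with $|\pi_j(t)-\pi|\leq2c\eps$. For an active pair, $\pi_j(\Gamma)$ lies within distance $\rho=(2c+L)\eps$ of $\pi$. So the number of active pairs is at most $\nu^*(\pi)(2\rho)^Dh^{-e}$, with $\nu^*$ as in (F5).

By~(\ref{eq:active}), the gap is covered by the sets $z_j(\Gamma)$ for active pairs, and each has volume at most $(L\eps)^q$. Since $D-e+q=1$,
\[
\vol U(P,\eps)\leq\nu^*(\pi)\,(2\rho)^Dh^{-e}(L\eps)^q\leq C_1\,\nu^*(\pi)\,\eps,\qquad C_1=(4c+2L)^D\,2^eL^q .
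\]
We take $\gamma=C_1\nu^*$. The tail bound is (F5), with $C=C_1C_DJ$. \qed

\section{Proof of Corollary~\ref{cor:decide}}
\label{app:decide}

(a) Correctness is Theorem~\ref{thm:sound}. Let $\mathcal G_\Phi$ be the set of $g\in\cC^r$ such that $U(g,\eps)=\emptyset$ for some $\eps>0$. By Lemma~\ref{lem:interp}(c),
\begin{equation}
\label{eq:mono}
U(g',\eps)\subseteq U(g,\eps+\|g-g'\|_r).
\end{equation}
So $\mathcal G_\Phi$ is open, and the procedure terminates on it. Suppose that $\gamma(\pi)<\infty$ in Theorem~\ref{thm:conv}. Choose a model $(P,\eps)$ with $\gamma(\pi)\eps<1$ and $\|f+\pi-P\|_r\leq\eps/2$. Its gap has volume less than $1$, so it is empty. By~(\ref{eq:mono}), $U(f+\pi,\eps/2)$ is empty too. Thus $f+\pi\in\mathcal G_\Phi$ for almost every $\pi\in\mathcal B$, and hence, by translation, for almost every $\pi\in\cP_N$.

(b) Any sentence can be rewritten effectively in the form~(\ref{eq:formula}), as follows. Introduce variables for subterms, so that $f$ occurs only in atoms $y=f_i(x_1,\dots,x_p)$. Replace such an atom by
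\[
\bigl(\exists v\in I^p,\ v=x\wedge y=f_i(v)\bigr)\ \vee\ \bigl(x\notin I^p\wedge y=0\bigr).
\]
Substitute $t/(1-t^2)$, with $-1<t<1$, for each variable that ranges over $\R$. Then clear denominators and take a prenex form.

We apply (a) to the resulting sentence $\Phi$. The set $\mathcal G_\Phi\cap\cC^\infty$ is open in $\cC^\infty$, and it is dense because $\pi$ can be taken arbitrarily small. There are countably many sentences, so the functions that lie outside some $\mathcal G_\Phi$ form a meagre set. \qed

\section{Proof of Proposition~\ref{prop:limits}}
\label{app:limits}

(a) Take $\Phi\equiv\exists x_1,\ \forall x_2,\ z=f(x_1,x_2)$ and $f=x_1$, a case discussed in~\cite{GP}. Then $R_\Phi(f)=I$. But $(f,\eps)$ is also a model of $g=x_1+\eps x_2$, and $R_\Phi(g)=\emptyset$.

(b) Let $R=R_\Phi(f)$, a compact subset of $[-1/2,1/2]^m$, and $v=(\eps/2,0,\dots,0)$. Then $(P,\eps)$ is a model of both $f$ and $f+v$, and $R_\Phi(f+v)=R+v$. So the gap contains the symmetric difference $R\,\triangle\,(R+v)$. For $j=\lfloor2/\eps\rfloor+1\leq3/\eps$, the sets $R$ and $R+jv$ are disjoint. Therefore
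\[
2\vol R=\vol\bigl(R\,\triangle\,(R+jv)\bigr)\leq j\vol\bigl(R\,\triangle\,(R+v)\bigr).
\]

(c) Let $\ell=2^k-1$. We express a finite difference of order $\ell$ with few quantifiers. States are triples $a=(i,b,\sigma)\in[-2^\ell,2^\ell]^3$, and rescaling these variables to $I$ costs no quantifier. For a parameter $h$, let $G_0(a,a')$ be the formula
\[
\exists v\in I,\quad v=ih\ \wedge\ i'=i+1\ \wedge\ (i+1)b'=-(\ell-i)b\ \wedge\ \sigma'=\sigma+bf(v).
\]
Following the doubling construction used in~\cite{DH}, let $G_{j+1}(a,a')$ be
\[
\exists a'',\ \forall\alpha,\ \forall\alpha',\quad\bigl((\alpha,\alpha')=(a,a'')\vee(\alpha,\alpha')=(a'',a')\bigr)\Rightarrow G_j(\alpha,\alpha').
\]
Then $G_k$ has $9k+1$ quantifiers and expresses $2^k$ consecutive steps of $G_0$. If $\|f\|_0\leq1$ and $0<h\leq1/\ell$, the steps starting from $(0,1,0)$ stay in the box and end at $(\ell+1,0,\sigma)$, where
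\[
\sigma=\sum_{i=0}^\ell(-1)^i\binom\ell i f(ih).
\]
For smooth $f$ this equals $-h^\ell f^{(\ell)}(0)+o(h^\ell)$, since $\ell$ is odd. Consider the prenex form of
\[
\exists h_0,\ \forall h,\ \exists\sigma,\quad h_0>0\ \wedge\ \Bigl(0<h<h_0\Rightarrow\sigma>0\wedge G_k\bigl((0,1,0),(\ell+1,0,\sigma)\bigr)\Bigr).
\]
It has $9k+4$ quantifiers. For smooth $f$ with $\|f\|_0\leq1$, it is true if $f^{(\ell)}(0)<0$ and false if $f^{(\ell)}(0)>0$.

Now let $(P,\eps)$ be a model of order $\ell-1$ of a function $f$ with $\|f\|_0<1$. Moving $f$ slightly towards $P$ and approximating, we find a polynomial $g$ with $\|g\|_0<1$ and $\|g-P\|_{\ell-1}<\eps$. For large $\lambda$, the two functions $g\pm\lambda^{1/2-\ell}\sin(\lambda x)$ satisfy the same two inequalities, and their derivatives of order $\ell$ at $0$ have opposite signs. So $(P,\eps)$ is a model of a function that satisfies the sentence and of one that does not. \qed

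\end{document}
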